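# Distinguishing Bayes Nets by Stationary and Time-Dependent Plans

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dekhtyar, Goldsmith and Pearce proved it $\mathrm{coNP}^{\mathrm{PP}}$-hard to decide whether two sets of probability tables for one Bayes net give nearly the same plan outcomes or optimal values. For stationary plans, which are the plans they define, and a unary horizon, we show that comparing optimal values is $\mathrm{P}^{\mathrm{NEXP}}$-complete. We also classify the comparison of outcomes over all stationary, or all time-dependent, plans. For each fixed tolerance strictly between 0 and 1, this problem is coNEXP-complete at a suitable constant horizon, and undecidable for time-dependent plans with no horizon. For tolerance 0 and a unary horizon it is $\mathrm{C_=P}$-complete. The lower bounds hold for dynamic nets, with arcs allowed inside a time step, that differ in a single parameter.

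Keywords: *Bayes nets, model equivalence, computational complexity, stochastic planning, undecidability.*

## 1 Introduction

The numbers in a Bayes net seldom come from one source. Two physicians may agree on which variables influence a patient's recovery and still disagree on the probabilities. Reconciling their tables takes effort, and when the net is used to choose actions, that effort is wasted if the disagreement has no consequences.

Dekhtyar, Goldsmith and Pearce [11] turned this observation into three decision problems. Given two sets of tables for the same structure, one may compare

1. the plans returned by a given planner;
2. the success probabilities of those plans, up to a tolerance $\theta$ (the problem $SBNPlan$);
3. the optimal values, up to $\theta$ (the problem $BNValue$).

They proved the first problem coNP-complete and the other two $\mathrm{coNP}^{\mathrm{PP}}$-hard, with conditional upper bounds. They also suggested that quantifying $SBNPlan$ over all plans might make it harder. For a given polynomial-time plan and a unary horizon their bound on $SBNPlan$ is tight, because such plans can be evaluated in PP [21]. Two questions remain.

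> How hard is it to tell whether a disagreement changes the best achievable outcome? How hard is it to tell whether it changes the outcome of any plan at all?

The plans of [11] are *stationary*: they map states to actions. For these plans and a unary horizon, we prove that $BNValue$ is $\mathrm{P}^{\mathrm{NEXP}}$-complete (Theorem 1). Hardness holds at a constant horizon, under the promise that the value functions are identical or a constant apart. Unlike $\mathrm{coNP}^{\mathrm{PP}}$-hardness, this places the problem outside P, NP and coNP without any unproved assumption.

We answer the second question for stationary and time-dependent plans and every fixed rational $\theta\in[0,1)$. Table 1 gives the class for which each equivalence problem is complete.

| Horizon | Tolerance | Stationary plans | Time-dependent plans |
|---|---|---|---|
| unary | $\theta=0$ | $\mathrm{C_=P}$ (Theorem 5) | $\mathrm{C_=P}$ (Theorem 5) |
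| unary | $0<\theta<1$ | coNEXP (Corollary 1) | coNEXP (Corollary 1) |
| infinite | $\theta=0$ | coNEXP (Theorem 3) | EXP (Theorem 6) |
| infinite | $0<\theta<1$ | coNEXP (Theorem 3) | co-r.e. (Theorem 4) |

Table 1: Equivalence under all plans.

Approximation does not help in the second row. For every $\varepsilon>0$, at a constant horizon, it is NEXP-hard to tell nets that some plan separates by $1-\varepsilon$ from nets that no plan separates by more than $\varepsilon$. This holds even when the nets differ in one parameter, by an arbitrarily small fixed amount.

Section 2 fixes the model and Section 3 illustrates it. Section 4 prepares the reductions. Section 5 treats optimal values, and Sections 6 and 7 treat all plans, with and without a deadline. Section 8 shows where exact equivalence is easier. Section 9 discusses earlier work.

## 2 Definitions

**Definition 1** *A* Bayes net *$B$ has nodes with finite domains, a list $A$ of actions, and a goal set $\mathcal F$ given by a Boolean formula over node values. A* state *assigns a value to every node, and $\mathcal S$ is the set of states. In one step the nodes receive new values in a fixed order. The parents of a node are chosen among the old values of all nodes and the new values of earlier nodes. Each action gives each node an explicit table of rational conditional probabilities. Actions may share tables.*

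Arcs within a step are also used in the reductions of [11]. Nets that we compare always have the same nodes, parents, actions and goal set.

**Definition 2** *A* stationary plan *is a map $\mathcal S\to A$. A* time-dependent plan *is a map $\mathbb N\times\mathcal S\to A$. For $h\in\mathbb N\cup\{\infty\}$, $Succ(\pi,B,s,h)$ is the probability that plan $\pi$, started at $s$, meets $\mathcal F$ within $h$ steps.*

We regard stationary plans as a special case of time-dependent plans.

**Definition 3** *The* optimal value *$V_B(s,h)$ is the maximum of $Succ(\pi,B,s,h)$ over stationary $\pi$. The* stationary distance *between $B_1$ and $B_2$ is*
$$D_{\rm st}(h)=\sup_{\pi,s}\,|Succ(\pi,B_1,s,h)-Succ(\pi,B_2,s,h)|,$$
*where $\pi$ ranges over stationary plans. The distance $D_{\rm td}(h)$ is defined likewise for time-dependent plans.*

Thus $D_{\rm st}\le D_{\rm td}$. As in [11], every state counts as a possible start. We measure value by success probability, as does the proof of [11, Corollary 1]. Finite horizons are written in unary.

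Recall that
$$\mathrm P\subseteq \mathrm{C_=P}\subseteq \mathrm{coNP}^{\mathrm{PP}}\subseteq \mathrm{PSPACE}\subseteq \mathrm{EXP}\subseteq \mathrm{coNEXP}\subseteq \mathrm P^{\mathrm{NEXP}}.$$
Hemachandra [16] proved that $\mathrm{NP}^{\mathrm{NEXP}}=\mathrm P^{\mathrm{NEXP}}$. The class $\mathrm{C_=P}$ consists of the zero sets of GapP functions. GapP contains the polynomial-time integer functions and is closed under products and exponentially long uniform sums [12].

## 3 Example

A courier stands at a locked gate and may *knock* or *give up* for good. According to one expert, a knock always gains entry. According to another, it does so with probability $1/2$ and otherwise changes nothing.

With no deadline, a stationary plan that knocks succeeds with probability 1 in both nets, and one that gives up fails in both. Hence $D_{\rm st}(\infty)=0$, and the optimal values agree. A time-dependent plan can knock once and then give up, and $D_{\rm td}(\infty)=1/2$.

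Now suppose that the courier reaches a junction with either one or two steps left, each with probability $1/2$. The safe road takes two steps. The shortcut takes one, but succeeds only half the time. Either stationary choice has value $1/2$, whereas knowing the time would give $3/4$. A stationary plan therefore profits from any clue about the time that the state contains. In Section 5 we supply such a clue in encrypted form.

## 4 Building the Nets

It is convenient to describe reductions by programs. A *circuit process* has states $x\in\{0,1\}^n$ and actions $a\in\{0,1\}$. Its next state is $C(x,a,r,e)$, where $C$ is a Boolean circuit. The bits of $r$ are independent and have given rational biases. The further independent bit $e$ equals 1 with probability $p$. All random bits are drawn afresh at each step.

Strings with first bit 1 are absorbing goal states, which we call *win*. There is also an absorbing state *lose*, to which all unused strings move.

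A plan sees every node of a net. We must therefore keep the intermediate values of $C$ from giving it information.

**Lemma 1** *From a circuit process one can build, in polynomial time, a net $B(p)$ with two actions and Boolean nodes having at most three parents. The parameter $p$ occurs in one row of one table, shared by both actions. Each state $s$ of the net contains a process state $x(s)$. For finite or infinite $H$:*

1. *Each plan for the process gives a plan of the same kind for the net. For all $s$ and $p$, its success probability from $s$ within $2H$ steps equals that of the original plan from $x(s)$ within $H$ steps.*
2. *Given $s$ and a time-dependent plan for the net, there is a time-dependent plan for the process, independent of $p$, for which the same equality holds. It can be taken stationary if the net's plan is stationary and the process cannot return to $x(s)$.*

**Proof** Assume that the gates of $C$ have fan-in at most two. The net has a register for $x$, a phase bit that flips at every step, and a work node for $a$, for $e$, for each bit of $r$ and for each gate. The goal is that the first register bit be 1.

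When the old phase is 1, the work nodes record the action, draw the random bits and evaluate the gates. The register then copies the outputs. When the old phase is 0, all work nodes become 0 and the register is unchanged. Each node needs the old phase and at most two other parents.

Any $2H$ steps include exactly $H$ evaluations of $C$. Actions matter only in phase 1. Apart from the initial state, every phase-1 state of a run has all work nodes 0, so it is determined by its register.

For (1), at time $t$ apply the process plan for time $\lfloor t/2\rfloor$ to the register. For (2), read off the actions that the net's plan takes in phase-1 states. If that plan is stationary, these depend only on the register, except possibly at the initial state. The exception is harmless when $x(s)$ cannot recur. □

In all reductions $B_i=B(p_i)$, so the nets *differ in one parameter*. By (2), if the process can never read $e$ after starting from $x(s)$, then every plan has the same outcome from $s$ in both nets.

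Our second tool is a *projection game* with label set $\Lambda=\{0,1\}^\ell$. Strings $u,r$ are drawn uniformly and independently. They determine a string $v=v(u,r)$ and a map $\varphi_{u,r}:\Lambda\to\Lambda\cup\{\bot\}$. The value of the game is
$$\omega=\max_{\alpha,\beta}\Pr[\varphi_{u,r}(\alpha(u))=\beta(v)],$$
where $\alpha$ and $\beta$ range over functions into $\Lambda$.

**Fact 1** *For every $\delta>0$ there is an $\ell$ with the following property. For every $K\in\mathrm{NEXP}$, each string $y$ has a projection game with $\omega=1$ if $y\in K$ and $\omega\le\delta$ otherwise. The lengths of $u,r,v$ are polynomial in $|y|$, and $v$ and $\varphi_{u,r}$ are computable from $(y,u,r)$ in polynomial time.*

This is the standard combination of two theorems. NEXP has polynomial-time proof verifiers with perfect completeness and soundness $1/2$ that read a constant number of bits [1, 2, 3, 5]. One asks the first player for all the bits read on coins $u$, and the second for a random one of them. Raz's parallel repetition theorem [25] then lowers the soundness to $\delta$.

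We use the game to hide a bit $b$. Fix $\alpha$, draw $u,r$ and a uniform $z\in\Lambda$, and let $\lambda=\varphi_{u,r}(\alpha(u))$. Put $c=b\oplus\langle z,\lambda\rangle$, with the inner product taken modulo 2. If $\lambda=\bot$, let $c$ be a fair bit instead. Call $(v,z,c)$ the *encryption* of $b$. For a Boolean function $g$, let $\rho_b$ be the probability that $g(v,z,c)=1$.

**Lemma 2** *If $\omega=1$, then some $\alpha,g$ give $\rho_1=1$ and $\rho_0=0$. In every game, all $\alpha,g$ satisfy $|\rho_1-\rho_0|\le\sqrt\omega$.*

**Proof** For the first claim take perfect strategies $\alpha,\beta$ and set $g(v,z,c)=c\oplus\langle z,\beta(v)\rangle$.

For the second, define
$$f_v(z)=g(v,z,1)-g(v,z,0),\qquad \hat f_v(\lambda)=\mathbf E_z\big[(-1)^{\langle z,\lambda\rangle}f_v(z)\big],\qquad \hat f_v(\bot)=0.$$
Conditioning on $u,r$ gives $\rho_1-\rho_0=\mathbf E_{u,r}[\hat f_v(\lambda)]$. Since $|f_v|\le1$, Parseval's identity gives $\sum_\lambda\hat f_v(\lambda)^2\le1$. We can thus choose each $\beta(v)$ at random so that it equals each label $\lambda$ with probability at least $\hat f_v(\lambda)^2$. Averaging over this choice,
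$$\omega\ge\mathbf E_{u,r}[\hat f_v(\lambda)^2]\ge(\rho_1-\rho_0)^2.\qquad\Box$$

The masking bit is that of Goldreich and Levin [13]. Choosing labels by squared Fourier coefficients follows Håstad [15].

## 5 Detecting Identical Optimal Values

**Definition 4** *A tuple $\langle B_1,B_2,h,\theta\rangle$, with $h$ finite, belongs to $BNValue$ if $|V_{B_1}(s,h)-V_{B_2}(s,h)|\le\theta$ for all $s$.*

**Theorem 1** *For stationary plans and unary horizons, $BNValue$ is $\mathrm P^{\mathrm{NEXP}}$-complete. There is a constant horizon at which, for any fixed distinct rationals $p_1,p_2\in[0,1]$, hardness holds for pairs $B(p_1),B(p_2)$ whose largest difference in value is either $0$ or $|p_1-p_2|/8$.*

**Proof** Let $M$ be a clocked polynomial-time machine with an oracle $O\in\mathrm{NEXP}$. Assume that on input $y$ it asks exactly $m$ queries, where $m$ is polynomial in $|y|$. For $w\in\{0,1\}^m$, consider the run in which the answers are read from $w$. Define a language $K$ as follows.

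- $(y,w,0)\in K$ if some query answered "no" belongs to $O$.
- $(y,w,1)\in K$ if $(y,w,0)\in K$, or if the run rejects and every query answered "yes" belongs to $O$.

Only membership in $O$ has to be certified, so $K\in\mathrm{NEXP}$. The two memberships differ exactly when all answers in $w$ are correct and the run rejects. Hence $M$ accepts $y$ if and only if they agree for every $w$.

Apply Fact 1 to $K$ with $\delta=1/4$, and build the following process.

1. An entry state $\langle w\rangle$ moves to $\langle w,e\rangle$. No other step reads the special bit. All later states, apart from win and lose, retain the pair $(w,e)$.
2. At $\langle w,e\rangle$, action 0 wins with probability $5/8$ and otherwise loses. Action 1 draws $u$ for the game of $(y,w,e)$.
3. The next $\ell$ actions are recorded as a label $\alpha(u)$.
4. One step draws a fair bit $b$ and encrypts it. If $b=1$, the process moves to the *junction* $\langle w,e,v,z,c\rangle$. If $b=0$, it reaches the same junction through one waiting state.
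5. At a junction, action 1 wins surely in two steps. Action 0 wins with probability $1/2$ in one step, and otherwise loses.

Take $H=\ell+5$. A run from an entry state reaches its junction with two steps left if $b=1$, and one if $b=0$. A stationary plan uses the same function $g(v,z,c)$ in both cases. If it takes action 1 at $\langle w,e\rangle$, its success probability on that branch is therefore
$$\frac12\Big(\rho_1+\frac{1-\rho_1}2\Big)+\frac12\cdot\frac{1-\rho_0}2=\frac12+\frac{\rho_1-\rho_0}4 .$$
Every pair $\alpha,g$ arises from a stationary plan. By Lemma 2, the maximum of this expression is $3/4$ if $(y,w,e)\in K$, and at most $5/8$ otherwise. Allowing for action 0, the optimum on the branch is exactly $5/8+\chi_e/8$, where $\chi_e$ indicates whether $(y,w,e)\in K$.

The branches $e=0$ and $e=1$ share only absorbing states, so they can be optimized separately. Entry states never recur. By Lemma 1, whenever $x(s)=\langle w\rangle$,
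$$V_{B_1}(s,2H)-V_{B_2}(s,2H)=(p_1-p_2)(\chi_1-\chi_0)/8 .$$
From all other states the special bit is never read, and the values agree. This proves hardness, for any $0\le\theta<|p_1-p_2|/8$.

For membership, let $Z$ be the product of all denominators in the input tables. Each $V_{B_i}(s,h)$ is an integer multiple of $Z^{-h}$, and $Z^h$ has polynomially many bits. The test $V_{B_i}(s,h)\ge t$ is in NEXP: guess a plan and evaluate it on the explicit state space. Binary search thus finds both values at a given $s$ with polynomially many NEXP queries. Quantifying over $s$ places $BNValue$ in $\mathrm{coNP}^{\mathrm{NEXP}}=\mathrm P^{\mathrm{NEXP}}$. □

The problem is hard for both NEXP and coNEXP. By the nondeterministic time hierarchy theorem, it lies in neither NP nor coNP.

## 6 Detecting a Distinguishing Plan

**Definition 5** *A tuple $\langle B_1,B_2,h,\theta\rangle$ belongs to $AllPlans_{\rm st}$ if $D_{\rm st}(h)\le\theta$, and to $AllPlans_{\rm td}$ if $D_{\rm td}(h)\le\theta$.*

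This time the encrypted bit will be the identity of the net. The difficulty is that all start states count. From a state where the label has already been chosen, decryption can be easy. We limit the influence of such states by repeating the experiment and giving each round only a small chance of deciding the outcome.

**Theorem 2** *Fix rationals $0<\varepsilon<1/2$ and $p_1\ne p_2$ in $[0,1]$. There is a constant $h$ for which it is NEXP-hard to distinguish pairs $B(p_1),B(p_2)$ with $D_{\rm st}(h)\ge1-\varepsilon$ from pairs with $D_{\rm td}(h)\le\varepsilon$.*

**Proof** Use the games of Fact 1 with $\delta=\varepsilon^2/4$, and put $\eta=\varepsilon/2$.

From $k$ samples of $e$, form a bit $b$ that is 1 exactly when their mean is closer to $p_1$ than to $p_2$. Let $\kappa_i=\Pr[b=1]$ when $p=p_i$. By the law of large numbers, some constant $k$ gives $\kappa_1-\kappa_2\ge1-\varepsilon/2$.

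The process runs in rounds of $L=\ell+k+3$ steps. Its state records the position within the round, but not the number of the round.

1. From the state *home*, one step draws $u$.
2. The next $\ell$ actions are recorded as a label.
3. For $k$ steps the process ignores actions and counts the occurrences of $e=1$.
4. One step computes $b$, encrypts it and moves to $\langle v,z,c\rangle$, forgetting everything else.
5. The plan takes an action $g$. With probability $\eta$ the process stops, winning if $g=1$ and losing if $g=0$. Otherwise it returns home.

Choose a constant $J$ with $(1-\eta)^J\le\varepsilon/2$, and let $h=2JL$.

Suppose $\omega=1$. The functions $\alpha,g$ of Lemma 2 form a stationary plan that always answers $g=b$. Started at home, its two success probabilities differ by
$$\big(1-(1-\eta)^J\big)(\kappa_1-\kappa_2)\ge1-\varepsilon .$$

Suppose $\omega\le\delta$. Fix a time-dependent plan and a start state within a round; all other start states give difference 0. Rounds end at fixed times, and the probability of stopping at the end of a given round is the same in both nets. The first round, which may be incomplete, contributes at most $\eta$ to the absolute difference.

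In each later round, the plan determines functions $\alpha$ and $g$. These may vary with the round, but they are the same in both nets. The bit $b$ is independent of $u$. Conditional on stopping in this round, the process therefore wins with probability $\kappa_i\rho_1+(1-\kappa_i)\rho_0$. The two probabilities differ by
$$|\kappa_1-\kappa_2|\,|\rho_1-\rho_0|\le\sqrt\delta .$$
The stopping probabilities sum to at most 1, and rounds unfinished at the deadline contribute nothing. The total difference is at most $\eta+\sqrt\delta=\varepsilon$. Lemma 1 transfers both bounds to the nets. □

**Corollary 1** *For each fixed rational $0<\theta<1$, both $AllPlans_{\rm st}$ and $AllPlans_{\rm td}$ with finite horizon are coNEXP-complete. Hardness holds at a constant horizon depending on $\theta$.*

**Proof** For hardness, take $\varepsilon<\min(\theta,1-\theta)$ in Theorem 2. To refute equivalence, guess a state and the exponentially large table of a plan for the first $h$ steps. Evaluate the plan exactly in both nets by dynamic programming. □

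## 7 Detecting a Distinguishing Plan without a Deadline

In this section $h=\infty$, $p_1=1$ and $p_2=0$. For stationary plans we obtain the largest possible gap.

**Theorem 3** *It is NEXP-hard to distinguish $D_{\rm st}(\infty)=1$ from $D_{\rm st}(\infty)=0$. For every fixed rational $0\le\theta<1$, $AllPlans_{\rm st}$ with infinite horizon is coNEXP-complete.*

**Proof** We reduce from succinct 3SAT, which is NEXP-complete [22]. A circuit lists the three literals of any requested clause. There are $2^m$ clauses and $2^m$ variables.

The process has an entry state, a root, and states for the clauses and literals. It also has states $X_1,\dots,X_{2^m}$, and $X_{2^m+1}$ denotes win.

- The entry state moves to $X_1$ if $e=1$, and to the root if $e=0$. No other step reads $e$.
- The root moves to a uniformly random clause. Using at most two binary choices, the plan then moves to one of that clause's literals.
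- At $X_j$, the plan moves to one of the two literals of variable $j$.
- At a literal of variable $j$, action 0 leads to the root and action 1 leads to $X_{j+1}$.

Only the entry state can show a difference, and it never recurs. By Lemma 1 it suffices to compare $X_1$ with the root under stationary plans.

Suppose the formula has a satisfying assignment. Choose a true literal at each clause and the false literal at each $X_j$. Play 0 at true literals and 1 at false ones. This plan wins surely from $X_1$ and never from the root.

Suppose the formula is unsatisfiable, and fix a stationary plan. The walk from $X_1$ is deterministic until it meets the root or wins. If it meets the root, the two states have equal success probabilities.

Otherwise the walk wins after visiting one literal of each variable. Declare those literals false. Some clause is then falsified, so whichever literal the plan chooses there lies on the winning walk. Each excursion from the root therefore wins with probability at least $2^{-m}$, and otherwise returns to the root. Both success probabilities equal 1.

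For membership, guess a plan and compute its hitting probabilities by solving linear systems of exponential size. □

Time-dependent plans can carry an infinite word. We use the following theorem of Condon and Lipton [9], in the form given by Madani, Hanks and Condon [20]. The *value* of a probabilistic finite automaton is the supremum of its acceptance probabilities over all words.

**Fact 2** *Given a Turing machine and a rational $\varepsilon>0$, one can construct a probabilistic finite automaton with rational probabilities whose value exceeds $1-\varepsilon$ if the machine halts, and is at most $\varepsilon$ otherwise.*

An automaton must receive the same letter whatever its state, whereas a plan sees the state. We run the automaton in one net and let the other net check that the plan does not use this information.

**Theorem 4** *For every fixed rational $0<\varepsilon<1/2$, no algorithm distinguishes $D_{\rm td}(\infty)\le1/2$ from $D_{\rm td}(\infty)>1-\varepsilon$. For every fixed rational $0<\theta<1$, $AllPlans_{\rm td}$ with infinite horizon is complete for the co-recursively enumerable sets.*

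**Proof** Take the automaton of Fact 2, and call its value $\mathit{val}$. Encode its letters and an end marker by binary blocks of equal length. On the end marker, send accepting states to an absorbing state $f$ and the others to a dead state. Unused blocks also lead to the dead state. We obtain an automaton over $\{0,1\}$, with state set $Q$ and initial state $q_0$, in which $\mathit{val}$ is the supremum over infinite words of the probability of reaching $f$.

Number the pairs $(q,\sigma)\in(Q\setminus\{f\})\times\{0,1\}$ from 1 to $n$. For each pair create a *walker's track* of $n$ states. For each $\sigma\in\{0,1\}$ create an *inspector's track* $\sigma$, also of $n$ states. If $(q,\sigma)$ has number $j$, identify the $j$th state of its track with the $j$th state of the inspector's track $1-\sigma$. Call the shared state the *gate* of $(q,\sigma)$.

Add the states of $Q$ for the walker, a state *base* for the inspector, and an entry state. Only gates belong to both walker and inspector, and each gate lies on exactly one track of each kind.

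When $e=1$, the process acts as the walker.

- The entry state moves to $q_0$, and $f$ moves to win.
- At $q\ne f$, action $\sigma$ enters track $(q,\sigma)$. The walker advances one state per step. From the last state of the track it moves to a state of $Q$ drawn from the automaton's transition for $(q,\sigma)$.
- At a gate, the walker proceeds on action 1 and loses on action 0.
- States belonging only to the inspector move to lose.

When $e=0$, the process acts as the inspector. Here an *alarm* is a move to win or lose with probability $1/2$ each.

- The entry state moves to base.
- At base, action $\sigma$ enters track $\sigma$. The inspector advances one state per step, and from the last state returns to base.
- At a gate, the inspector proceeds on action 0 and raises an alarm on action 1.
- States belonging only to the walker raise an alarm.

This finite process has rational probabilities, so it can be written as a circuit process. We claim that
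$$\mathit{val}\le D_{\rm td}(\infty)\le\max(1/2,\mathit{val}).\tag{1}$$

From the entry state, walker and inspector move in synchronized rounds of $n+1$ steps. Given a word $w$, let the plan play $w_k$ at base and throughout $Q$ in round $k$. In that round, let it play 1 at the gates of the pairs $(q,w_k)$ and 0 at the other gates. No alarm occurs, so the plan never wins in $B_2$. In $B_1$ it simulates the automaton on $w$. This proves the left inequality.

For the right inequality, fix a plan and a start state among those just described. In $B_2$ the run is deterministic until an alarm. If an alarm occurs, the success probability in $B_2$ is $1/2$, and the difference is at most $1/2$. Otherwise that probability is 0, and there are three possibilities.

- The start belongs only to the inspector. Then the plan loses in $B_1$.
- The start is a gate. Since there is no alarm, the first action is 0, and again the plan loses in $B_1$.
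- The start is the entry state. Let $w$ be the word of choices made at base in $B_2$. In round $k$, the inspector visits the gate of every pair $(q,1-w_k)$ at exactly the time when a walker on that track would visit it. The plan plays 0 at all these state-time pairs. Every walker that survives round $k$ has therefore used the letter $w_k$. The success probability in $B_1$ is at most the probability that $w$ leads to $f$, and hence at most $\mathit{val}$.

This proves (1) and the first assertion. It also gives hardness for each $\theta\ge1/2$, by taking $\varepsilon<1-\theta$. For $\theta<1/2$, let every move into win from another state succeed with probability $2\theta$ and lose otherwise. The distance is multiplied by $2\theta$, and so exceeds $\theta$ exactly when the machine halts.

For membership, suppose without loss of generality that $Succ(\pi,B_1,s,\infty)-Succ(\pi,B_2,s,\infty)>\theta$. Some stationary plan minimizes the success probability in $B_2$ from all states [4, Section 10.6]. Follow $\pi$ for $t$ steps and then switch to that plan. Success in $B_2$ does not increase, while success in $B_1$ is at least $Succ(\pi,B_1,s,t)$. For large $t$ the difference still exceeds $\theta$. Eventually stationary plans can be enumerated and evaluated exactly, so inequivalence is recursively enumerable. □

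In particular, $D_{\rm td}(\infty)$ cannot be computed to within any fixed additive error below $1/4$.

## 8 Easier Cases

At a finite horizon, exact equivalence under all plans is no harder than the single-plan problem of [11]. The reason is that a nonzero difference always has a short witness.

Call the arguments of a plan, whether states or time-state pairs, its *decision points*. Fix a default action $a_0$.

**Lemma 3** *Let $h$ be finite. If a plan has different success probabilities from $s$ in $B_1$ and $B_2$, then so does a plan of the same kind that departs from $a_0$ at no more than $h$ decision points.*

**Proof** Let $\pi$ be the given plan, and let $X$ be the finite set of decision points relevant to the first $h$ steps. For $\xi\in\{0,1\}^X$, let $\pi_\xi$ follow $\pi$ where $\xi$ is 1 and play $a_0$ elsewhere.

The difference of success probabilities under $\pi_\xi$ is a sum over sequences of $h$ actions and resulting states. Each term is a constant times $h$ indicators, which say that $\pi_\xi$ takes those actions. Each indicator has the form $0$, $1$, $\xi_j$ or $1-\xi_j$. After replacing $\xi_j^2$ by $\xi_j$, the difference is a multilinear polynomial of degree at most $h$.

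This polynomial is nonzero at the all-ones vector. Choose an inclusion-minimal monomial with nonzero coefficient, and set exactly its variables to 1. The polynomial then equals that coefficient. □

**Theorem 5** *For $\theta=0$ and unary horizons, $AllPlans_{\rm st}$ and $AllPlans_{\rm td}$ are $\mathrm{C_=P}$-complete.*

**Proof** Deciding whether a circuit accepts exactly half its inputs is $\mathrm{C_=P}$-complete. Let an entry state behave as follows. If $e=1$, it wins when the circuit accepts a random input. If $e=0$, it wins on a fair bit. Otherwise it loses. For $p_1\ne p_2$ and $h=2$, the nets are equivalent exactly when the circuit accepts half its inputs.

For membership, let $Z$ be the product of the denominators in the input tables. Consider
$$\sum_{s,\pi} \Big(Z^h\big(Succ(\pi,B_1,s,h)-Succ(\pi,B_2,s,h)\big)\Big)^2,$$
where $\pi$ ranges over plans described by lists of at most $h$ departures from $a_0$. Such lists have polynomial length. The quantity being squared is a sum, over runs, of integers computable in polynomial time. The whole expression is therefore in GapP. By Lemma 3, it vanishes exactly when the nets are equivalent. □

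Undecidability also disappears at $\theta=0$.

**Theorem 6** *For $\theta=0$ and infinite horizon, $AllPlans_{\rm td}$ is EXP-complete. It can be decided in time polynomial in $|\mathcal S|$ and the input length.*

**Proof** For hardness, take an alternating polynomial-space machine with binary branching, all of whose computations halt. Such machines accept exactly the languages in EXP [7]. Let $p_1=1$ and $p_2=0$.

An entry state moves to win if $e=1$, and to the initial configuration if $e=0$. The plan resolves existential choices, and a fair bit resolves universal ones. Rejecting halts move to win, and accepting halts return to the initial configuration.

If the machine accepts, some plan avoids win forever in $B_2$, and the distance is 1. If it rejects, then under any plan each pass wins with probability at least $2^{-T}$, where $T$ bounds the running time. Every plan then wins with probability 1 from the entry state in both nets, and the distance is 0.

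For the algorithm, make goal states absorbing. A *rule* is a map $d:\mathcal S\to A$, with transition matrix $P_i^d$ in $B_i$. We identify actions with constant rules. For a plan $\pi=(d_0,d_1,\dots)$, let $\mathbf v_i^\pi$ be its vector of success probabilities, and let $\pi[t]=(d_t,d_{t+1},\dots)$. Then
$$\mathbf v_i^\pi=P_i^{d_0}\cdots P_i^{d_{t-1}}\mathbf v_i^{\pi[t]}\quad\text{for all }t,\qquad \mathbf v_i^\pi=\lim_{t\to\infty}P_i^{d_0}\cdots P_i^{d_{t-1}}\mathbf 1_{\mathcal F}.\tag{2}$$
Let $W_i$ be the span of all $\mathbf v_i^\pi$. We claim that the nets are equivalent if and only if
$$(P_1^a-P_2^a)\mathbf w=0\quad\text{for all }a\in A\text{ and }\mathbf w\in W_1+W_2.\tag{3}$$

Necessity follows by prefixing the action $a$ to an arbitrary plan. Conversely, (3) holds row by row, so it extends to all rules. Together with (2) it gives
$$\mathbf v_1^\pi=P_2^{d_0}\cdots P_2^{d_{t-1}}\mathbf v_1^{\pi[t]}\ge P_2^{d_0}\cdots P_2^{d_{t-1}}\mathbf 1_{\mathcal F}.$$
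Letting $t$ grow yields $\mathbf v_1^\pi\ge\mathbf v_2^\pi$, and symmetry yields equality.

It remains to compute $W_i$. Let $\mathbf m_i$ be the vector of minimum success probabilities. It is attained by a stationary plan and is computable in polynomial time from the explicit transition matrices [4, Section 10.6].

The space $W_i$ contains $\mathbf m_i$ and is closed under every $P_i^d$. It is the least such space. Indeed, $\mathbf 1_{\mathcal F}\le\mathbf m_i\le\mathbf v_i^{\pi[t]}$, so by (2) the vectors $P_i^{d_0}\cdots P_i^{d_{t-1}}\mathbf m_i$ converge to $\mathbf v_i^\pi$, and subspaces of $\mathbb R^{\mathcal S}$ are closed under limits.

Every $P_i^d$ is a linear combination of the matrices of rules that depart from $a_0$ in at most one state. Start with $\mathbf m_i$, apply these polynomially many matrices, and keep each new linearly independent vector until none appears. Each vector kept is obtained by at most $|\mathcal S|$ multiplications, so its length in bits is polynomially bounded. Finally, test (3) on the resulting bases. □

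The reduction in Theorem 3 relies on plans that wait forever at no cost. Under discounting, exact equivalence for all stationary plans can be tested without searching through them.

**Theorem 7** *Let two nets share a rational utility vector $\mathbf r\in\mathbb Q^{\mathcal S}$ and a rational discount $0<\gamma<1$. In time polynomial in $|\mathcal S|$ and the input length, one can decide whether every stationary plan $\pi$ has the same discounted value $\mathbf v_i^\pi=(I-\gamma P_i^\pi)^{-1}\mathbf r$ in both.*

**Proof** The values of $\pi$ agree exactly when $(P_1^\pi-P_2^\pi)\mathbf v_1^\pi=0$. For each pair $(s,a)$, we must thus test whether row $s$ of $P_1^a-P_2^a$ annihilates every $\mathbf v_1^\pi$ with $\pi(s)=a$. It suffices to compute the affine hull of these vectors.

Work in $B_1$, allow only action $a$ at $s$, and drop the subscript. Fix an allowed plan $\pi_0$ with value $\mathbf v_0$. Let $N=(I-\gamma P^{\pi_0})^{-1}$. For an action $b$ allowed at state $t$, let $R_{t,b}$ be row $t$ of $\gamma(P^b-P^{\pi_0})$. Substituting $\mathbf v^\pi=\mathbf v_0+N\mathbf y$ into $\mathbf v^\pi=\mathbf r+\gamma P^\pi\mathbf v^\pi$ gives
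$$y_t=R_{t,\pi(t)}\mathbf v_0+\sum_u (R_{t,\pi(t)}N)_u\,y_u\qquad(t\in\mathcal S).\tag{4}$$
The matrix of this system is $(I-\gamma P^\pi)N$, which is invertible. Write $\mathbf y^\pi$ for its solution, and note that $\mathbf y^{\pi_0}=0$.

Call $t$ a *source* if $R_{t,b}\mathbf v_0\ne0$ for some allowed $b$. Draw an arc $u\to t$ if $(R_{t,b}N)_u\ne0$ for some allowed $b$. Let $T$ consist of the sources and the states reachable from them. We claim that the vectors $\mathbf y^\pi$ span the coordinate space $\mathbb R^T$.

Outside $T$, the equations (4) are homogeneous and involve only coordinates outside $T$. They form a diagonal block of an invertible block-triangular system. Hence $\mathbf y^\pi$ vanishes there.

For $t\in T$, take a shortest path $t_1,\dots,t_k=t$ from the set of sources. Let $\pi$ use at $t_1$ an action that makes it a source, and at each later $t_j$ an action that gives the arc $t_{j-1}\to t_j$. Elsewhere let $\pi$ follow $\pi_0$. Then $\mathbf y^\pi$ is supported on the path.

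Since the path is shortest, the equation at $t_j$ for $j\ge2$ is homogeneous and involves no path coordinate before $t_{j-1}$. Its coefficient at $t_{j-1}$ is nonzero. If $y^\pi_t$ were 0, backward induction would give $\mathbf y^\pi=0$, contradicting the equation at $t_1$. So $y^\pi_t\ne0$, and all other nonzero coordinates are closer to the sources. These vectors, one for each $t\in T$, form a triangular basis of $\mathbb R^T$.

The required hull is therefore $\mathbf v_0+N\mathbb R^T$. It is found by matrix arithmetic and a graph search. □

## 9 Related Work

### Planning in One Model

Littman [19] and Mundhenk, Goldsmith, Lusena and Allender [21] classified many planning problems for succinctly represented processes. Under full observability, optimization over time-dependent plans is PSPACE-complete for short horizons and EXP-complete for long ones. The NEXP-completeness results of [21] for stationary plans use partial observability. Our nets are fully observable, and what the plan lacks is the time or the identity of the net. Rabinovich, Goldman and Rosenschein [23] used multi-prover proofs to obtain inapproximability for decentralized planning. In our reductions, two parts of a single plan take the roles of the provers.

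### Planning in Several Models

Steimle, Kaufman and Denton [26] prove NP-hardness of optimizing one time-dependent plan across several explicit models. Raskin and Sankur [24] introduced multiple-environment Markov decision processes, whose values under history-dependent strategies can be approximated [6, 8, 24]. Suilen and Pérez [27] prove undecidability of an exact discounted threshold problem for a polytope of models, again with an approximable value. Theorem 4 concerns time-dependent plans and two models, and it rules out approximation. Probabilistic automata were used earlier by Korthikanti et al. [18] to show undecidability for properties of the sequence of state distributions of one process.

### Equivalence of Models

Grimm et al. [14] study agreement of discounted values over a set of plans under the name *proper value equivalence*. Theorem 7 decides it for the set of deterministic stationary plans. The columns of $N$ in that proof are the directions in the line theorem of Dadashi et al. [10]. Kiefer and Tang [17] decide in polynomial time whether memoryless strategies can make two explicit labelled processes differ in their trace distributions. The closure computation in Theorem 6 belongs to the same linear-algebraic tradition, exemplified by Tzeng's algorithm [28].

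## 10 Discussion

For stationary plans, comparing optimal values is provably intractable, and so is asking whether any plan notices a disagreement by more than a fixed positive tolerance. A single disputed parameter and a constant horizon suffice for both conclusions. Exact equivalence under all plans has more structure: short witnesses at finite horizons, and linear descriptions for time-dependent or discounted plans.

The scope of these results matters. Theorem 1 uses the stationary plans defined in [11]. If the optimum is instead taken over time-dependent plans, recursive evaluation puts $BNValue$ in PSPACE for unary horizons. Our constant horizons rely on arcs within a step, and Table 1 does not cover history-dependent plans. We do not know whether the bound $1/2$ in the first assertion of Theorem 4 can be lowered to an arbitrary $\varepsilon>0$.
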